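\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\tQ}{\widetilde Q}

\title[Gaussian bounds and second-order fusion]{Gaussian bounds for consecutive $\Sine_\beta$ points and the limits of second-order fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For $m\ge2$ and $m\beta>1$, Fang showed that the first correction to the Vandermonde law for $m$ merging points of $\Sine_\beta$ is a factor $1-\kappa V(x)$, where
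\[
V(x)=\sum_{i<j}(x_i-x_j)^2,\qquad \kappa=\frac{\beta^2}{8(m\beta-1)(2m+1)}.
\]
We ask when this expansion can be improved to an inequality valid at all distances. If $\beta\ge2+4/m$, we prove that the density of $m$ consecutive points is everywhere at most
\[
C^{(m)}_\beta\prod_{i<j}|x_i-x_j|^\beta\,e^{-\kappa V(x)},
\]
with the exact fusion constant $C^{(m)}_\beta$. For even $m$ this fails for every $\beta\in(1/m,2+4/m)$. For all $m\beta>1$ we give explicit Gaussian upper and lower bounds with the same prefactor; the lower exponent is optimal when $m$ is even. For $m=2$ the nearest-neighbour spacing density is thus enclosed between two functions of the form of Wigner's surmise. Both exponents are optimal for $1/2<\beta\le2$ and for $\beta\ge4$, in particular for $\beta=1,2,4$. The bounds are first proved for finite circular ensembles, by Gauss quadrature, the FKG inequality, and Ward identities at positive separation.
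\end{abstract}
\maketitle

\section{Introduction}
Let $\Sine_\beta$ be the bulk limit of the beta ensembles \cite{VV2009,KS2009}, scaled to have mean spacing $2\pi$. Write its correlation functions as
\[
\rho^{(m)}_\beta(x)=C^{(m)}_\beta|\Delta(x)|^\beta R(x),\qquad \Delta(x)=\prod_{i<j}(x_j-x_i),
\]
where, with $g_j=\Gamma(1+j\beta/2)$,
\begin{equation}\label{eq:C}
C^{(m)}_\beta=\Bigl(\frac{g_1}{2\pi}\Bigr)^m\Bigl(\frac\beta2\Bigr)^{\beta\binom m2}\prod_{j=0}^{m-1}\frac{g_j}{g_{m+j}}.
\end{equation}
Assiotis and Najnudel \cite{AN2026} proved that $R$ is continuous and $R(0)=1$; this form of the constant is \cite[(1.2)]{Fang4}. Fang \cite[Theorem 1.1]{Fang2} then proved that, for $m\beta>1$ and distinct $x_j$,
\begin{equation}\label{eq:fang}
R(\varepsilon x)=1-\kappa V(x)\varepsilon^2+o(\varepsilon^2),\qquad
V(x)=\sum_{i<j}(x_i-x_j)^2,\quad \kappa=\frac{\beta^2}{8(m\beta-1)(2m+1)}.
\end{equation}
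Two later papers find the first correction for $m\beta\le1$ \cite{FangCritical} and the term of order four for $m\beta>3$ \cite{Fang4}. These are asymptotic statements, and they give no bound at a prescribed distance.

The form of \eqref{eq:fang} suggests a stronger statement. The function $|\Delta|^\beta e^{-\kappa V}$ is proportional to the eigenvalue density of an $m\times m$ Gaussian beta ensemble with its center of mass removed. For $m=2$ it has the shape $s^\beta e^{-cs^2}$ of Wigner's surmise. We ask whether this function is an actual bound. It cannot bound $\rho^{(m)}_\beta$ from above, because the integral of $\rho^{(m)}_\beta$ over $[0,L]^m$ grows at least like $L^m$. The right object is the density of \emph{consecutive} points.

List the points of $\Sine_\beta$ as $\cdots<\lambda_0<\lambda_1<\cdots$. On $\W=\{x_1<\dots<x_m\}$, let $p^{(m)}_\beta$ be the density of the measure $\E\sum_k\delta_{(\lambda_{k+1},\ldots,\lambda_{k+m})}$, and write
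\begin{equation}\label{eq:J}
p^{(m)}_\beta(x)=C^{(m)}_\beta\Delta(x)^\beta J(x).
\end{equation}
For $m\beta>1$, Lemma~\ref{lem:limit} shows that $J$ has a continuous version, that $J\le R$, and that $J$ also satisfies \eqref{eq:fang}. We measure a configuration by its standard deviation and its radius,
\[
\sigma(x)=\frac{\sqrt{V(x)}}m,\qquad r(x)=\frac{x_m-x_1}2 .
\]
One has $\sigma\le r\le\sigma\sqrt{m/2}$, so the two agree for $m=2$. Put
\[
k_0=m^2\kappa,\qquad k_\infty=\frac\beta{16}.
\]
Thus $k_0\sigma^2=\kappa V$ is the correction in \eqref{eq:fang}, and $k_\infty$ is the rate that governs large gaps.

\begin{theorem}[Gaussian bounds at all distances]\label{thm:main}
Let $m\ge2$ and $m\beta>1$. For every $x\in\W$,
\begin{equation}\label{eq:main}
e^{-k_+r(x)^2}\le J(x)\le e^{-k_-\sigma(x)^2},
\end{equation}
where
\[
k_+=\max\{k_0,k_\infty\}=
\begin{cases}
k_0,&\beta\le2+\frac1m,\\[2pt]
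k_\infty,&\beta\ge2+\frac1m,
\end{cases}
\qquad
k_-=
\begin{cases}
k_\infty,&\beta\le2,\\[2pt]
\frac{8m\beta}{8m\beta+3(\beta-2)}\,k_\infty,&2\le\beta\le2+\frac4m,\\[2pt]
k_0,&\beta\ge2+\frac4m.
\end{cases}
\]
In particular, $J\le e^{-\kappa V}$ on $\W$ whenever $\beta\ge2+4/m$.
\end{theorem}

\begin{theorem}[Exact thresholds]\label{thm:sharp}
Let $m\ge2$ be even and $m\beta>1$.
\begin{enumerate}[label=(\roman*)]
\item The bound $J\le e^{-\kappa V}$ holds on $\W$ if and only if $\beta\ge2+4/m$.
\item The bound $J\le e^{-k_\infty\sigma^2}$ holds on $\W$ if and only if $\beta\le2$.
\item The constant $k_+$ in \eqref{eq:main} cannot be decreased. If $\beta\le2$ or $\beta\ge2+4/m$, then $k_-$ cannot be increased.
\end{enumerate}
\end{theorem}

The nearest-neighbour spacing density, scaled to mean one, is $P_\beta(s)=4\pi^2p^{(2)}_\beta(0,2\pi s)$.

\begin{corollary}[Wigner's surmise as an inequality]\label{cor:spacing}
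Let $\beta>1/2$. For $s>0$ put
\[
P^{0}_\beta(s)=w_\beta s^\beta\exp\Bigl(-\frac{\pi^2\beta^2s^2}{10(2\beta-1)}\Bigr),\qquad
P^{\infty}_\beta(s)=w_\beta s^\beta\exp\Bigl(-\frac{\pi^2\beta s^2}{16}\Bigr),\qquad
w_\beta=\frac{(\pi\beta)^\beta g_1^3}{g_2g_3}.
\]
As inequalities on all of $(0,\infty)$,
\begin{align*}
P_\beta\ge P^0_\beta&\iff\beta\le\tfrac52,&
P_\beta\le P^0_\beta&\iff\beta\ge4,\\
P_\beta\ge P^\infty_\beta&\iff\beta\ge\tfrac52,&
P_\beta\le P^\infty_\beta&\iff\beta\le2.
\end{align*}
When one of these inequalities holds, its exponent is optimal for the prefactor $w_\beta s^\beta$.
\end{corollary}

For the bulk spacing laws of the GOE, GUE and GSE this says that, for every $s>0$,
\begin{equation}\label{eq:classical}
\begin{aligned}
\tfrac{\pi^2}6\,s\,e^{-\pi^2s^2/10}&\le P_1(s)\le\tfrac{\pi^2}6\,s\,e^{-\pi^2s^2/16},\\
\tfrac{\pi^2}3\,s^2e^{-2\pi^2s^2/15}&\le P_2(s)\le\tfrac{\pi^2}3\,s^2e^{-\pi^2s^2/8},\\
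\tfrac{16\pi^4}{135}\,s^4e^{-\pi^2s^2/4}&\le P_4(s)\le\tfrac{16\pi^4}{135}\,s^4e^{-8\pi^2s^2/35}.
\end{aligned}
\end{equation}
The last upper bound has integral below $1.004$, so it determines $P_4$ to within $0.004$ in $L^1$. Since $R\ge J$, all the lower bounds pass to the correlation functions. For example, Fang's pair expansion becomes
\[
\rho^{(2)}_\beta(0,x)\ge C^{(2)}_\beta|x|^\beta\exp\Bigl(-\frac{\beta^2x^2}{40(2\beta-1)}\Bigr)
\qquad\text{for all }x\in\R,\quad \tfrac12<\beta\le\tfrac52 .
\]

Wigner's surmise has been known since Gaudin \cite{Gaudin} to be numerically accurate but not exact. At $\beta=1,2,4$ there are exact formulas in terms of Fredholm determinants and Painlev\'e transcendents \cite{Mehta,FW2000}. For general $\beta$, the large-gap asymptotics are due to Valk\'o and Vir\'ag \cite{VV2010}, and Xu \cite{Xu2026} evaluates their constant term. The closest non-asymptotic work we know is that of Johnston \cite{Johnston}, who derives concentration bounds for gaps from log-concavity; he also reports an anonymous preprint proving that $P_\beta(s)/s^\beta$ is log-concave. Log-concavity alone gives neither side of \eqref{eq:main}. To our knowledge even the classical cases \eqref{eq:classical} are new.

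The proof has two parts. We first compare an arbitrary cluster, from above and from below, with two equal charges. We then treat two equal charges by Ward identities. Such identities are used at the collision point in \cite{Fang2,Fang4}, where they close, and for an empty arc without charges in \cite{Xu2026}, where they are analyzed asymptotically. At positive separation they do not close. We supply two inequalities for the missing variance, and these lose nothing at the thresholds. Both use the positive association of ordered log-gas particles, which is recorded in \cite{BKM}. The expansions of \cite{Fang2,Fang4,VV2010} are needed only to prove optimality.

\paragraph{Organization.}
Section~\ref{sec:circular} sets up the finite ensemble. Section~\ref{sec:reduction} contains the reduction to two charges, and Section~\ref{sec:ward} the Ward identities and variance bounds. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:sharp} and Corollary~\ref{cor:spacing} in Section~\ref{sec:threshold}. The last two sections give checks and open questions.

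\section{Circular ensembles and consecutive points}\label{sec:circular}
From now on $m\ge2$ and $N>m$, and we write
\[
Q=m\beta>1,\qquad n=N-m .
\]
Let $\theta_1,\ldots,\theta_N$ be the angles of the circular beta ensemble, with law
\[
\frac{g_1^N}{g_N}\prod_{i<l}|e^{\mathrm i\theta_i}-e^{\mathrm i\theta_l}|^\beta\prod_i\frac{d\theta_i}{2\pi}.
\]
The periodic process $\Xi_N=\{N(\theta_i+2\pi k):1\le i\le N,\ k\in\mathbb Z\}$ converges in law to $\Sine_\beta$ \cite{KS2009,Nakano,VV2017}.

We work with half-angles. Let $\mu$ be a finitely supported probability measure on $\R$ whose extreme atoms $\phi_-\le\phi_+$ satisfy $\phi_+-\phi_-<\pi$. Define
\begin{equation}\label{eq:Z}
Z(\mu)=\int_{(\phi_+,\,\phi_-+\pi)^n}\prod_{i<l}|\sin(\vartheta_i-\vartheta_l)|^\beta
\prod_{i=1}^n\exp\Bigl(Q\int\log\sin(\vartheta_i-\phi)\,\mu(d\phi)\Bigr)\,d\vartheta .
\end{equation}
This is unchanged when $\mu$ is translated or reflected. For $x\in\W$ with $r(x)<\pi N$, put
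\[
J_N(x)=\frac{Z(\mu_x)}{Z(\delta_0)},\qquad \mu_x=\frac1m\sum_{j=1}^m\delta_{x_j/(2N)} .
\]
Given points at $x_1,\ldots,x_m$, they are consecutive exactly when the other $n$ particles lie in the complementary arc. The density of $m$ consecutive points of $\Xi_N$ is therefore
\begin{equation}\label{eq:pN}
C^{(m)}_{N,\beta}\prod_{i<j}\Bigl(2N\sin\frac{x_j-x_i}{2N}\Bigr)^\beta J_N(x)
\end{equation}
for a constant $C^{(m)}_{N,\beta}$. The Morris integral \cite[Chapter 4]{Forrester},
\[
\int_{[0,2\pi]^n}\prod_{i<l}|e^{\mathrm i\theta_i}-e^{\mathrm i\theta_l}|^\beta\prod_i|1-e^{\mathrm i\theta_i}|^{m\beta}\frac{d\theta_i}{2\pi}
=\prod_{j=0}^{n-1}\frac{g_{j+2m}\,g_{j+1}}{g_{j+m}^2\,g_1},
\]
gives
\[
C^{(m)}_{N,\beta}=\frac{N!}{n!}\Bigl(\frac{g_1}{2\pi N}\Bigr)^mN^{-\beta\binom m2}\prod_{j=0}^{m-1}\frac{g_j\,g_{N+j}}{g_{m+j}\,g_{N-j}} .
\]
By Stirling's formula this tends to the constant \eqref{eq:C}.

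The $m$-point correlation function $\rho^{(m)}_{N,\beta}$ of $\Xi_N$ is obtained in the same way, by integrating the other particles over the whole circle. H\"older's inequality with $m$ equal exponents and rotation invariance then give
\begin{equation}\label{eq:holder}
\rho^{(m)}_{N,\beta}(x)\le C^{(m)}_{N,\beta}|\Delta(x)|^\beta
\end{equation}
for points in an interval of length less than $2\pi N$. This holds at every order below $N$.

The main object of the proof is the case of two equal charges,
\[
F(\alpha)=\frac{Z(\frac12\delta_{-\alpha}+\frac12\delta_\alpha)}{Z(\delta_0)},\qquad 0\le\alpha<\frac\pi2 .
\]
It is positive and continuous, and $F(0)=1$. For $\alpha>0$, let $\E_\alpha$ denote expectation under the normalized integrand of $Z(\frac12\delta_{-\alpha}+\frac12\delta_\alpha)$. Put
\[
a=\tan\alpha,\qquad t_i=\cot\vartheta_i,\qquad c(t)=1+t^2 .
\]
Under $\E_\alpha$ the vector $t$ lies in $(-1/a,1/a)^n$ and has density proportional to
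\begin{equation}\label{eq:tdensity}
\prod_{i<l}|t_i-t_l|^\beta\prod_i(1-a^2t_i^2)^{Q/2}\,c(t_i)^{-1-Q/2-\beta(n-1)/2}.
\end{equation}

\begin{lemma}[Positive association]\label{lem:fkg}
Let $\Phi,\Psi$ be symmetric functions on $(-1/a,1/a)^n$ that are nondecreasing in each variable. If $\Phi(-t)=-\Phi(t)$ and $\Phi\Psi$ is integrable, then $\E_\alpha[\Phi\Psi]\ge0$.
\end{lemma}
\begin{proof}
We argue as in \cite{BKM}. The density of the ordered vector is a product of one-variable factors and the factors $(t_l-t_i)_+^\beta$, $i<l$. A log-concave function of $t_l-t_i$ is log-supermodular, so the density is log-supermodular. The FKG inequality \cite{KarlinRinott} says that, under such a density, bounded nondecreasing functions have nonnegative covariance. Apply it to $\Phi$ and $\Psi$ truncated to $[-M,M]$. The truncation of $\Phi$ is odd and \eqref{eq:tdensity} is even, so its mean is zero. Let $M\to\infty$ and use dominated convergence.
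\end{proof}

Two linear statistics will recur:
\[
T=\sum_iG(t_i),\quad\text{where } G(t)=\frac{(1+a^2)t}{1-a^2t^2},\qquad\text{and}\qquad U=\sum_i\frac{c(t_i)}{1-a^2t_i^2}.
\]
The addition formula for the cotangent and a direct differentiation give
\begin{equation}\label{eq:cot}
\sum_i\cot(\vartheta_i\pm\alpha)=T\mp aU,\qquad
G'(t)=(1+a^2)\frac{1+a^2t^2}{(1-a^2t^2)^2}\ge\frac{1+a^2}{1-a^2t^2}\ge1 .
\end{equation}

\section{Reduction to two equal charges}\label{sec:reduction}
Two equal charges are extremal in both directions. They minimize $Z$ at a given radius and maximize it at a given variance.

\begin{proposition}[Two-charge comparison]\label{prop:compare}
Let $\mu$ be as in \eqref{eq:Z}, with variance $\sigma^2>0$ and radius $r=(\phi_+-\phi_-)/2$. Then
\[
F(r)\le\frac{Z(\mu)}{Z(\delta_0)}\le F(\sigma).
\]
\end{proposition}
\begin{proof}
For $|b|<1$ and $0<\alpha<\pi/2$, put
\[
\nu_{b,\alpha}=\frac{1+b}2\,\delta_{-\alpha}+\frac{1-b}2\,\delta_\alpha,\qquad z(b,\alpha)=Z(\nu_{b,\alpha}).
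\]
The variance of $\nu_{b,\alpha}$ is $(1-b^2)\alpha^2$. Since $\sin(\vartheta+\alpha)/\sin(\vartheta-\alpha)=(1+at)/(1-at)$,
\begin{equation}\label{eq:tilt}
z(b,\alpha)=z(0,\alpha)\,\E_\alpha e^{QbL},\qquad L=\sum_i\operatorname{artanh}(at_i).
\end{equation}

\emph{The lower bound.} Translate $\mu$ so that $\phi_\pm=\pm r$. For $\vartheta\in(r,\pi-r)$, the function $f(\phi)=\log\sin(\vartheta-\phi)$ is concave on $[-r,r]$, so it lies above its chord. Hence $Z(\mu)\ge z(b,r)$, where $b$ is chosen so that $\nu_{b,r}$ and $\mu$ have the same mean. As $L$ is odd, \eqref{eq:tilt} and Jensen's inequality give $z(b,r)\ge z(0,r)$.

\emph{The upper bound: reduction to two atoms.} Let $\nu$ be the two-point Gauss quadrature of $\mu$. It is a probability measure with two atoms $y_1<y_2$ in $[\phi_-,\phi_+]$, and it has the same moments as $\mu$ up to order three. Since $f''(\phi)=-\csc^2(\vartheta-\phi)$ and $\csc^2$ is convex on $(0,\pi)$, we have $f^{(4)}\le0$. So $f$ lies below its cubic Hermite interpolant at $y_1,y_2$, and therefore $\int f\,d\mu\le\int f\,d\nu$. The domain of integration in $Z(\nu)$ contains the one in $Z(\mu)$. After translating and possibly reflecting $\nu$, we obtain
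\[
Z(\mu)\le z(b_*,\alpha(b_*))\quad\text{for some }b_*\in[0,1),\qquad\text{where }\alpha(b)=\frac\sigma{\sqrt{1-b^2}}
\]
and $\alpha(b_*)<\pi/2$.

\emph{The upper bound: equalizing the atoms.} It remains to show that $z(b,\alpha(b))$ is nonincreasing on $[0,b_*]$. The one-particle weight in \eqref{eq:Z} vanishes at the ends of its interval to the positive orders $Q(1\pm b)/2$. Extended by zero, it is thus a $C^1$ function of $b$ and of the two atoms, with values in $L^1(\R)$. The interaction is bounded, so we may differentiate under the integral, with no boundary terms.

Write $\langle\cdot\rangle$ for $\E_\alpha$ tilted by $e^{QbL}$. Moving both atoms together does not change $Z$, and by \eqref{eq:cot} this means $\langle T\rangle=ab\langle U\rangle$. Hence
\begin{equation}\label{eq:zder}
\partial_b\log z=Q\langle L\rangle,\qquad
\partial_\alpha\log z=Q\langle bT-aU\rangle=-Qa(1-b^2)\langle U\rangle .
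\end{equation}
Using $\alpha'(b)=\alpha b/(1-b^2)$, we find
\[
\frac d{db}\log z(b,\alpha(b))=Q\langle L\rangle-Q\alpha ab\langle U\rangle=-Q\langle\alpha T-L\rangle .
\]
The function $\alpha G(t)-\operatorname{artanh}(at)$ is odd. By \eqref{eq:cot} its derivative is at least
\[
\frac{\alpha(1+a^2)-a}{1-a^2t^2},
\]
which is nonnegative because $\alpha\ge\sin\alpha\cos\alpha$. For $b\ge0$, Lemma~\ref{lem:fkg} with $\Phi=\alpha T-L$ and $\Psi=e^{QbL}$ gives $\langle\alpha T-L\rangle\ge0$.
\end{proof}

\section{Finite-\texorpdfstring{$N$}{N} Ward identities at positive separation}\label{sec:ward}
Fix $0<\alpha<\pi/2$. Put
\[
S_j=\sum_it_i^j,\qquad M_j=\sum_ic(t_i)t_i^j=S_j+S_{j+2},
\]
so that $S_0=n$. The argument concerns three expectations,
\[
A=\E_\alpha S_1^2,\qquad B=\E_\alpha M_0,\qquad H=\E_\alpha U .
\]
We need bounds on $H$, because \eqref{eq:zder} at $b=0$ reads
\begin{equation}\label{eq:Fder}
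-(\log F)'(\alpha)=QH\tan\alpha .
\end{equation}

For a polynomial $f$, let $f[s,t]=(f(s)-f(t))/(s-t)$, with $f[t,t]=f'(t)$. Define
\begin{gather*}
\partial_f=\sum_ic(t_i)f(t_i)\frac\partial{\partial t_i},\qquad
\Sigma_f=\sum_{i,l}(1+t_it_l)f[t_i,t_l],\\
D_f=Q\sum_iG(t_i)f(t_i)+\Bigl(\frac\beta2-1\Bigr)\sum_ic(t_i)f'(t_i)-\frac\beta2\Sigma_f .
\end{gather*}
For a monomial, $\Sigma_{t^j}=\sum_{p+q=j-1}(S_pS_q+S_{p+1}S_{q+1})$. In particular,
\begin{equation}\label{eq:Sigma}
\begin{aligned}
\Sigma_t&=n^2+S_1^2,&\qquad \Sigma_{t^2}&=2S_1M_0,\\
\Sigma_{ct}&=M_0^2+2S_1M_1,&\qquad \Sigma_{ct^3}&=2M_0M_2+M_1^2+2S_1M_3 .
\end{aligned}
\end{equation}

\begin{proposition}[Ward identities]\label{prop:ward}
For all polynomials $f(t)$ and $\Phi(t_1,\ldots,t_n)$,
\begin{equation}\label{eq:ward}
\E_\alpha[\Phi D_f]=\E_\alpha[\partial_f\Phi].
\end{equation}
In particular, with $\Lambda=\frac\beta2(N^2-m^2)$,
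\begin{align}
Q\,\E_\alpha[S_1T]&=B,\label{eq:ward1}\\
QH&=\Lambda+\frac{QA}{2m}-\Bigl(\frac\beta2-1\Bigr)B.\label{eq:ward2}
\end{align}
\end{proposition}
\begin{proof}
The density of $\vartheta$, extended by zero, lies in $W^{1,1}(\R^n)$, since it vanishes to a positive order on the diagonals and on the boundary. We have $\partial_f=-\sum_if(t_i)\,\partial/\partial\vartheta_i$. Integration by parts therefore expresses $\E_\alpha[\partial_f\Phi]$ as the expectation of $\Phi$ times
\[
\sum_i\bigl[QG(t_i)f(t_i)-c(t_i)f'(t_i)\bigr]+\beta\sum_{i<l}\bigl(f(t_i)-f(t_l)\bigr)\cot(\vartheta_i-\vartheta_l).
\]
This equals $D_f$, because $\cot(\vartheta_i-\vartheta_l)=(1+t_it_l)/(t_l-t_i)$.

For \eqref{eq:ward1}, take $f=1$ and $\Phi=S_1$. For \eqref{eq:ward2}, take $f=t$ and $\Phi=1$, and use $\sum_it_iG(t_i)=U-n$ and $\frac\beta2n^2+Qn=\Lambda$.
\end{proof}

Identity \eqref{eq:ward1} extends the rotational identity of \cite[Proposition 3.1]{Fang2} to separated charges. Identity \eqref{eq:ward2}, combined with \eqref{eq:Fder}, is an analogue with charges of \cite[Proposition 3.2]{Xu2026}. The next two lemmas bound the variance $A$ from both sides.

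\begin{lemma}[Upper bound for the variance]\label{lem:upper}
One has $0\le QA\le B\le H$.
\end{lemma}
\begin{proof}
By \eqref{eq:cot}, the function $G(t)-t$ is nondecreasing. Hence $B-QA=Q\,\E_\alpha[S_1(T-S_1)]\ge0$, by \eqref{eq:ward1} and Lemma~\ref{lem:fkg}. The last inequality follows from $M_0\le U$.
\end{proof}

\begin{lemma}[Lower bound for the variance]\label{lem:lower}
One has $QA\ge(4B-3H)\cos^2\alpha$.
\end{lemma}
\begin{proof}
Write $\E=\E_\alpha$ and $\tQ=Q(1+a^2)=Q/\cos^2\alpha$. We use the polynomial $v(t)=1-a^2t^2$, for which $QG(t)v(t)=\tQ t$. By \eqref{eq:Sigma},
\[
D_v=\tQ S_1+a^2Y,\qquad Y=\beta S_1M_0-(\beta-2)M_1 .
\]
Apply \eqref{eq:ward} with $f=v$, first for $\Phi=S_1$ and then for $\Phi=Y$:
\begin{equation}\label{eq:two}
\tQ A=B-a^2\E M_2-a^2\E[S_1Y],\qquad
\tQ\,\E[S_1Y]=\E[\partial_vY]-a^2\E Y^2\le\E[\partial_vY].
\end{equation}
Direct differentiation and \eqref{eq:Sigma} give
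\begin{align*}
\partial_vY&=\beta M_0(M_0-a^2M_2)+2\beta S_1(M_1-a^2M_3)\\
&\qquad-(\beta-2)\bigl[M_0+3M_2-a^2(M_2+3M_4)\bigr],\\
2D_{ctv}&=2\tQ M_2+(\beta-2)\bigl[M_0+3M_2-a^2(3M_2+5M_4)\bigr]\\
&\qquad-\beta(M_0^2+2S_1M_1)+\beta a^2(2M_0M_2+M_1^2+2S_1M_3).
\end{align*}
The sum of these two expressions is $2\tQ M_2+a^2\Pi$, where
\[
\Pi=\beta(M_0M_2+M_1^2)-2(\beta-2)(M_2+M_4).
\]
Since $\E D_{ctv}=0$ by \eqref{eq:ward}, it follows from \eqref{eq:two} that
\begin{equation}\label{eq:Pi}
\tQ A\ge B-3a^2\E M_2-\frac{a^4}{\tQ}\E\Pi .
\end{equation}

To estimate $\E\Pi$, put
\[
K=\E\sum_i\frac{c(t_i)t_i^4}{1-a^2t_i^2}.
\]
Then $K\ge\E M_4$ and $H=B+a^2\E M_2+a^4K$. The identity $\E D_{ct^3}=0$ reads
\[
\beta\,\E\bigl[M_0M_2+\tfrac12M_1^2+S_1M_3\bigr]=\tQ K+\tfrac12(\beta-2)\,\E[3M_2+5M_4].
\]
Here $\E[S_1M_3]\ge0$ by Lemma~\ref{lem:fkg}. By the Cauchy--Schwarz inequality $M_1^2\le M_0M_2$, so
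\[
M_0M_2+M_1^2\le\tfrac43\bigl(M_0M_2+\tfrac12M_1^2\bigr).
\]
Insert these facts into the definition of $\Pi$. The terms in $\E M_2$ cancel, and since $\beta-2\le\tQ$ we get
\[
\E\Pi\le\tfrac43\tQ K+\tfrac43(\beta-2)\E M_4\le3\tQ K .
\]
Now \eqref{eq:Pi} gives $\tQ A\ge B-3(a^2\E M_2+a^4K)=4B-3H$.
\end{proof}

\section{Proof of the Gaussian bounds}\label{sec:proof}
We first prove a version of Theorem~\ref{thm:main} for each finite circular ensemble.

\begin{proposition}[Finite-$N$ bounds]\label{prop:finite}
Let $N>m\ge2$ and $m\beta>1$. For $0\le\alpha<\pi/2$,
\begin{equation}\label{eq:Fbounds}
(\cos\alpha)^{8(N^2-m^2)k_+}\le F(\alpha)\le e^{-4(N^2-m^2)k_-\alpha^2}.
\end{equation}
Consequently, for $x\in\W$ with $r(x)<\pi N$,
\begin{equation}\label{eq:JNbounds}
\Bigl(\cos\frac{r(x)}{2N}\Bigr)^{8(N^2-m^2)k_+}\le J_N(x)\le\exp\Bigl(-\Bigl(1-\frac{m^2}{N^2}\Bigr)k_-\sigma(x)^2\Bigr).
\end{equation}
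\end{proposition}
\begin{proof}
Put $h=\frac\beta2-1$ and $\gamma=h-\frac1{2m}$. Then
\[
Q+\gamma=\frac{(m\beta-1)(2m+1)}{2m}>0,\qquad k_0=\frac\beta{16}\cdot\frac Q{Q+\gamma}.
\]
The constants of Theorem~\ref{thm:main} can therefore be written as
\[
k_\pm=\frac\beta{16}\cdot\frac Q{Q+\eta_\pm},\qquad
\eta_+=\min\{0,\gamma\},\quad \eta_-=\max\{0,\tfrac34h,\gamma\}.
\]
In particular $Q\Lambda/(Q+\eta_\pm)=8(N^2-m^2)k_\pm$.

By \eqref{eq:ward2} and Lemma~\ref{lem:upper},
\[
QH\le\Lambda-\gamma B\le\Lambda-\eta_+H .
\]
Hence $QH\le8(N^2-m^2)k_+$. Integrating \eqref{eq:Fder} gives the lower bound in \eqref{eq:Fbounds}.

For the upper bound we claim that
\begin{equation}\label{eq:claim}
(Q+\eta_-)\Bigl(1+\frac{\alpha^2}3\Bigr)H\ge\Lambda .
\end{equation}
If $\beta\le2$, then $h\le0$ and $\eta_-=0$, and \eqref{eq:ward2} gives $QH\ge\Lambda$ at once. Let $\beta>2$ and put $\tau=\min\{\frac h4,\frac1{2m}\}$, so that $\eta_-=h-\tau$. Since $4B-3H\le H$, Lemma~\ref{lem:lower} gives $QA\ge4B-3H-\alpha^2H$. Using \eqref{eq:ward2} with $A\ge0$, then this inequality, and finally $B\le H$, we obtain
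\begin{align*}
QH&\ge\Lambda+\tau QA-hB\\
&\ge\Lambda-(h-4\tau)B-\tau(3+\alpha^2)H
\ge\Lambda-(\eta_-+\tau\alpha^2)H .
\end{align*}
As $\tau\le\frac14\le\frac13(Q+\eta_-)$, this proves \eqref{eq:claim}. Now $\tan\alpha\ge\alpha(1+\alpha^2/3)$, so \eqref{eq:Fder} and \eqref{eq:claim} give
\[
-(\log F)'(\alpha)\ge8(N^2-m^2)k_-\alpha .
\]
Integration completes the proof of \eqref{eq:Fbounds}. Proposition~\ref{prop:compare}, applied to $\mu_x$, then gives \eqref{eq:JNbounds}.
\end{proof}

\begin{lemma}[The bulk limit]\label{lem:limit}
The functions $J_N$ converge, uniformly on bounded subsets of $\W$, to a continuous function $J$ for which \eqref{eq:J} holds. Moreover,
\begin{equation}\label{eq:RJ}
0\le R(x)-J(x)\le\frac{C^{(m+1)}_\beta}{C^{(m)}_\beta}\,(2r(x))^{m\beta+1},\qquad x\in\W .
\end{equation}
\end{lemma}
\begin{proof}
Give $\R^n$ the measure $d\omega=Z(\delta_0)^{-1}\prod_{i<l}|\sin(\vartheta_i-\vartheta_l)|^\beta d\vartheta$. For $y\in\R$ put
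\[
\psi_y(\vartheta)=\prod_i\sin^\beta\Bigl(\vartheta_i-\frac y{2N}\Bigr)\quad\text{if }0<\vartheta_i-\frac y{2N}<\pi\text{ for all }i,
\]
and $\psi_y(\vartheta)=0$ otherwise. Then $\|\psi_y\|_{L^m(\omega)}=1$ and $J_N(x)=\int\prod_j\psi_{x_j}\,d\omega$. This formula extends $J_N$ to $\R^m$, with values in $[0,1]$. For $|y-y'|\le1$, using $m\ge2$,
\[
\|\psi_y-\psi_{y'}\|_m^m\le\|\psi_y^{m/2}-\psi_{y'}^{m/2}\|_2^2=2-2F\Bigl(\frac{|y-y'|}{4N}\Bigr)\le k_+|y-y'|^2 .
\]
The last step uses \eqref{eq:Fbounds} and $-\log\cos\alpha\le\alpha^2$ on $[0,1]$. By H\"older's inequality the $J_N$ are equicontinuous. So every subsequence has a further subsequence converging locally uniformly to some continuous $J$.

To identify the limit, take $\varphi\in C_c(\W)$. The sum of $\varphi$ over all consecutive $m$-tuples is a continuous function of the configuration in the vague topology. For $\Xi_N$ it therefore converges in law to the same sum for $\Sine_\beta$. By \eqref{eq:holder}, each moment of the number of points of $\Xi_N$ in a fixed interval stays bounded as $N\to\infty$. Hence the expectations converge as well. With \eqref{eq:pN} this gives
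\[
\E\sum_k\varphi(\lambda_{k+1},\ldots,\lambda_{k+m})=C^{(m)}_\beta\int_\W\varphi\,\Delta^\beta J\,dx .
\]
This is \eqref{eq:J}, and it shows that $J$ does not depend on the subsequence.

An increasing $m$-tuple of points that is not consecutive has another point between its ends. Thus
\[
0\le\rho^{(m)}_\beta(x)-p^{(m)}_\beta(x)\le\int_{x_1}^{x_m}\rho^{(m+1)}_\beta(x,y)\,dy
\]
for almost every $x\in\W$. Passing to the limit in \eqref{eq:holder} gives $\rho^{(m+1)}_\beta\le C^{(m+1)}_\beta|\Delta|^\beta$. Since $R$ and $J$ are continuous, \eqref{eq:RJ} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N\to\infty$ in \eqref{eq:JNbounds} and apply Lemma~\ref{lem:limit}.
\end{proof}

\section{The thresholds}\label{sec:threshold}
For even $m$, every obstruction comes from one kind of configuration: two tight groups of $m/2$ points each. We examine it at large and at small separation.

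\begin{lemma}[Large separation]\label{lem:large}
Let $m$ be even and $k>0$.
\begin{enumerate}[label=(\alph*)]
\item If $J\ge e^{-kr^2}$ on $\W$, then $k\ge k_\infty$.
\item If $J\le e^{-k\sigma^2}$ on $\W$, then $k\le k_\infty$, with strict inequality when $\beta>2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal E(\ell)$ be the probability that $\Sine_\beta$ has no point in $[0,\ell]$. By \cite[Theorem 1]{VV2010},
\begin{equation}\label{eq:gap}
\log\mathcal E(\ell)=-\frac{\beta}{64}\ell^2+\frac{\beta-2}8\ell+O(\log\ell),\qquad\ell\to\infty .
\end{equation}
Put $\Omega=\{x\in\W:x_{m/2}<0,\ x_{m/2+1}>\ell\}$. Exactly one consecutive $m$-tuple lies in $\Omega$ if $[0,\ell]$ is empty, and none does otherwise. Hence
\[
\mathcal E(\ell)=C^{(m)}_\beta\int_\Omega\Delta^\beta J\,dx .
\]

For (a), restrict the integral to $x_1>-1$ and $x_m<\ell+1$. On this set $r\le\ell/2+1$, and the integral of $\Delta^\beta$ is bounded away from zero for $\ell\ge1$. So $\log\mathcal E(\ell)\ge-k\ell^2/4-O(\ell)$, and \eqref{eq:gap} gives $k\ge\beta/16$.

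For (b), let $y_j>0$ be the distance from $x_j$ to $[0,\ell]$, and let $\bar x$ be the mean of the $x_j$. On $\Omega$,
\[
\sigma(x)\ge\frac1m\sum_j|x_j-\bar x|\ge\frac1m\Bigl(\sum_{j>m/2}x_j-\sum_{j\le m/2}x_j\Bigr)=\frac\ell2+\frac1m\sum_jy_j .
\]
The factor $\Delta^\beta$ grows polynomially in $\ell$ and $y$, so $\log\mathcal E(\ell)\le-k\ell^2/4+O(\log\ell)$. Compare this with the first two terms of \eqref{eq:gap}.
\end{proof}

\begin{lemma}[Small separation]\label{lem:small}
Let $m$ be even and $k>0$.
\begin{enumerate}[label=(\alph*)]
\item If $J\ge e^{-kr^2}$ on $\W$, then $k\ge k_0$.
\item If $J\le e^{-k\sigma^2}$ on $\W$, then $k\le k_0$, with strict inequality when $2<\beta<2+4/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x^*=(-1,\ldots,-1,1,\ldots,1)$, with $m/2$ entries of each sign. It lies in the closure of $\W$, and $\sigma(x^*)=r(x^*)=1$. By \eqref{eq:fang} and \eqref{eq:RJ}, for $x\in\W$,
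\[
J(\varepsilon x)=1-k_0\sigma(x)^2\varepsilon^2+o(\varepsilon^2),\qquad\varepsilon\downarrow0 .
\]
In case (a) this gives $kr(x)^2\ge k_0\sigma(x)^2$, and we let $x\to x^*$. In case (b) it gives $k\le k_0$.

Now let $2<\beta<2+4/m$, so that $Q>3$. By \cite[Theorem 1.1]{Fang4}, for $Q>3$ and $x\in\W$,
\[
R(\varepsilon x)=1-k_0\sigma(x)^2\varepsilon^2+c_4(x)\varepsilon^4+o(\varepsilon^4),
\]
where, with $s_j=\sum_i(x_i-\bar x)^j$,
\[
c_4(x)=\frac{m\beta^4\bigl\{[m(2m+3)\beta-6(m+1)]s_2^2-2ms_4\bigr\}}{128(m\beta-1)(m\beta-3)(2m+1)(2m+3)((2m+1)\beta-2)} .
\]
By \eqref{eq:RJ}, $J$ has the same expansion. Put $u_1=(2m+1)(Q-1)$ and $u_3=(2m+3)(Q-3)$. At $x^*$ we have $s_2=s_4=m$, so
\[
c_4(x^*)=\frac{Q^4(u_3+1)}{128\,u_1u_3(u_1+1)},\qquad k_0=\frac{Q^2}{8u_1}.
\]
Since $u_1-u_3=2(2m+4-Q)$,
\[
c_4(x^*)-\frac{k_0^2}2=\frac{Q^4\,(2m+4-Q)}{64\,u_1^2u_3(u_1+1)}>0 .
\]
By continuity, $c_4(x)>k_0^2\sigma(x)^4/2$ for $x\in\W$ close to $x^*$. For such $x$ and small $\varepsilon$ we get $J(\varepsilon x)>e^{-k_0\sigma(\varepsilon x)^2}$. This excludes $k=k_0$.
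\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The ``if'' parts of (i) and (ii) are contained in Theorem~\ref{thm:main}. If $\beta\le2$, then $k_0>k_\infty$, so the bound in (i) fails by Lemma~\ref{lem:large}(b). If $2<\beta<2+4/m$, it fails by Lemma~\ref{lem:small}(b). The bound in (ii) fails for $\beta>2$ by Lemma~\ref{lem:large}(b).

For (iii), the two lemmas show that a valid constant in the lower bound is at least $\max\{k_0,k_\infty\}=k_+$, and that a valid constant in the upper bound is at most $\min\{k_0,k_\infty\}$. This minimum equals $k_-$ when $\beta\le2$ or $\beta\ge2+4/m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spacing}]
Apply Theorems~\ref{thm:main} and \ref{thm:sharp} with $m=2$ and $x=(0,2\pi s)$. Here $\sigma=r=\pi s$, $k_0=\beta^2/(10(2\beta-1))$, and $(2\pi)^{2+\beta}C^{(2)}_\beta=w_\beta$. The difference $k_0-k_\infty$ has the sign of $\frac52-\beta$.
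\end{proof}

\section{Checks against the classical spacing laws}\label{sec:checks}
The known small-distance series \cite{Mehta,Forrester} are
\begin{align*}
P_1(s)&=\tfrac{\pi^2}6s\bigl(1-\tfrac{\pi^2}{10}s^2+\tfrac{\pi^2}{45}s^3+\cdots\bigr),\\
P_2(s)&=\tfrac{\pi^2}3s^2\bigl(1-\tfrac{2\pi^2}{15}s^2+\tfrac{\pi^4}{105}s^4+\cdots\bigr),\\
P_4(s)&=\tfrac{16\pi^4}{135}s^4\bigl(1-\tfrac{8\pi^2}{35}s^2+\tfrac{32\pi^4}{1225}s^4+\cdots\bigr).
\end{align*}
For $\beta=1$ the cubic term is positive, and for $\beta=2$ one has $\frac1{105}>\frac12(\frac2{15})^2$. Both agree with the lower bounds in \eqref{eq:classical}. For $\beta=4$ one has $\frac{32}{1225}=\frac12(\frac8{35})^2$ exactly, as expected at the threshold $2+4/m$.

Since $P_\beta$ is a probability density, the integrals of the two sides of \eqref{eq:classical} must enclose $1$. To three decimals they are
\[
\begin{array}{c|ccc}
&\beta=1&\beta=2&\beta=4\\\hline
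\text{lower bound}&0.833&0.966&0.802\\
\text{upper bound}&1.333&1.064&1.004
\end{array}
\]
The distance of each entry from $1$ is the $L^1$ distance between that bound and $P_\beta$. In each column the closer bound is the one built from the fusion coefficient.

\section{Further directions}
Three questions are not settled here.
\begin{enumerate}[label=(\roman*)]
\item \emph{The intermediate range.} For even $m$ and $2<\beta<2+4/m$, the best upper constant is at least $k_-$ and is strictly smaller than both $k_0$ and $k_\infty$. We do not know its value.
\item \emph{Odd clusters.} Theorem~\ref{thm:main} holds for odd $m$, but two equal groups are then unavailable. We do not know the exact range of $\beta$ in which $J\le e^{-\kappa V}$.
\item \emph{The pair correlation.} For $m=2$, the bound $R\ge e^{-\kappa V}$ holds for $1/2<\beta\le5/2$. The fourth-order computation in Lemma~\ref{lem:small} shows that it fails for $\beta>4$. The large-gap obstruction does not apply to $R$, so the range $5/2<\beta\le4$ is left open.
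\end{enumerate}

\small
\begin{thebibliography}{99}
\bibitem{AN2026}
T. Assiotis and J. Najnudel,
\emph{Moments of C$\beta$E field partition function, $\Sine_\beta$ correlations and stochastic zeta},
arXiv:2602.08739, 2026.

\bibitem{BKM}
J. Baslingker, M. Krishnapur, and M. Madiman,
\emph{Log-concavity in one-dimensional Coulomb gases and related ensembles},
arXiv:2412.15116, 2024.

\bibitem{Fang2}
W. Fang,
\emph{Second-order fusion asymptotics for $\Sine_\beta$ correlation functions},
arXiv:2608.23742, 2026.

\bibitem{FangCritical}
W. Fang,
\emph{Critical and subcritical fusion asymptotics for $\Sine_\beta$ correlation functions},
arXiv:2609.07239, 2026.

\bibitem{Fang4}
W. Fang,
\emph{Fourth-order fusion asymptotics for $\Sine_\beta$ correlation functions},
arXiv:2609.11543, 2026.

\bibitem{Forrester}
P. J. Forrester,
\emph{Log-Gases and Random Matrices},
Princeton University Press, 2010.

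\bibitem{FW2000}
P. J. Forrester and N. S. Witte,
\emph{Exact Wigner surmise type evaluation of the spacing distribution in the bulk of the scaled random matrix ensembles},
Lett. Math. Phys. \textbf{53} (2000), 195--200.

\bibitem{Gaudin}
M. Gaudin,
\emph{Sur la loi limite de l'espacement des valeurs propres d'une matrice al\'eatoire},
Nuclear Phys. \textbf{25} (1961), 447--458.

\bibitem{Johnston}
S. G. G. Johnston,
\emph{Log-concavity and concentration bounds for $\beta$-ensemble gaps},
arXiv:2601.04869, 2026.

\bibitem{KarlinRinott}
S. Karlin and Y. Rinott,
\emph{Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions},
J. Multivariate Anal. \textbf{10} (1980), 467--498.

\bibitem{KS2009}
R. Killip and M. Stoiciu,
\emph{Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles},
Duke Math. J. \textbf{146} (2009), 361--399.

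\bibitem{Mehta}
M. L. Mehta,
\emph{Random Matrices}, 3rd ed., Elsevier, 2004.

\bibitem{Nakano}
F. Nakano,
\emph{Level statistics for one-dimensional Schr\"odinger operators and Gaussian beta ensemble},
J. Stat. Phys. \textbf{156} (2014), 66--93.

\bibitem{VV2009}
B. Valk\'o and B. Vir\'ag,
\emph{Continuum limits of random matrices and the Brownian carousel},
Invent. Math. \textbf{177} (2009), 463--508.

\bibitem{VV2010}
B. Valk\'o and B. Vir\'ag,
\emph{Large gaps between random eigenvalues},
Ann. Probab. \textbf{38} (2010), 1263--1279.

\bibitem{VV2017}
B. Valk\'o and B. Vir\'ag,
\emph{The $\Sine_\beta$ operator},
Invent. Math. \textbf{209} (2017), 275--327.

\bibitem{Xu2026}
T. Xu,
\emph{Gap probabilities for the circular $\beta$-ensemble},
arXiv:2612.48946, 2026.
\end{thebibliography}
\end{document}
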